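# ACCELERATION BY EXACT TRIANGLE SEARCHES IN FULLY QUADRATIC PROBLEMS OF EXTENDED LINEAR-QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** On fully quadratic problems, Rockafellar's finite-envelope methods multiply the duality gap by at most $1-1/(4\kappa)$ per iteration, where $\kappa=1+\gamma^2$ and $\gamma$ measures the primal-dual coupling. We determine what is gained when line searches give way to exact searches over polytopes. Let the primal and dual problems take turns, each searching a triangle whose newest vertex is the best response to the other's current point. The factor then becomes $1-1/(3\sqrt\kappa)$, which has the optimal dependence on $\kappa$. This holds immediately if the initial dual point is the best response to the initial primal point, and after $O(\sqrt\kappa)$ iterations otherwise. The method has no step sizes or momentum coefficients, and it admits arbitrary closed convex constraint sets on both sides. The same rate holds when all past vertices are retained. If the searches are simultaneous, retain the past iterates, and may include arbitrary additional points, the worst-case number of iterations needed to halve the gap has exact order $\gamma\log\gamma$ as $\gamma\to\infty$.

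**Keywords.** Extended linear-quadratic programming, finite-envelope methods, acceleration, conjugate gradients, simplicial decomposition, double oracle methods.

## 1. INTRODUCTION

In the large-scale problems studied by Rockafellar [1], a quadratic Lagrangian is easy to optimize in either argument while the other is held fixed. Finite-envelope methods collect a few of these best responses, solve a small saddle point problem over their convex hulls, and finish with a line search on each side. When both quadratic terms are positive definite, an iteration multiplies the duality gap by at most $1-1/(4\kappa)$, for a condition number $\kappa$ recalled below [1, Theorem 5.3].

Section 6 of [1] suggests in passing that triangles or other small polytopes could be searched in place of line segments. No effect on the rate is claimed. We ask whether there is one. Can an additional search dimension change the way the rate depends on $\kappa$?

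Earlier results on methods of this kind do not suggest it. The global estimates for the finite generation method [2], the primal-dual methods of Zhu and Rockafellar [3] and Zhu [4], and generalized conditional gradients [5] call for order $\kappa$ iterations to halve the error. In the related setting of linear optimization oracles on strongly convex sets, minimizing over all the points collected is known to fall short of the optimal rate [6]. The anytime double oracle algorithm of game theory [7] lets each player optimize over a growing collection of best responses against an unrestricted opponent. It is the closest scheme to ours, but we know of no accelerated rate for it.

Order $\sqrt\kappa$ is attained by methods designed for the purpose, such as that of Chambolle and Pock [8], and it is optimal among proximal first-order methods of linear-span type [9]. Such methods use step and extrapolation parameters, computed from the coupling or estimated along the way. Acceleration through exact searches is understood mainly for unconstrained minimization. It goes back to Nemirovski and includes geometric descent [10], optimal quadratic averaging [11], and the subspace methods of [12] and [13]. Links with conjugate gradients are developed in [14]. The composite version of geometric descent [15] allows constraints, but it again uses a step size and solves an auxiliary equation involving a proximal gradient step.

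Our chief result, Theorem 3.2, is that one more search dimension is enough. Each side minimizes its own objective over a triangle and hands the resulting best response to the other side. Every round then multiplies the gap by at most $1-1/(3\sqrt\kappa)$. This is true from the outset when the two initial points are matched, and after $O(\sqrt\kappa)$ rounds in any case. The iterates are feasible, both objectives improve monotonically, and $\kappa$ is neither supplied nor estimated. With no constraints and a matched start, the method is exactly that of conjugate gradients.

The proof compares each search with the familiar "similar triangles" step of accelerated gradient methods, cf. [16], and balances primal against dual progress as in [11]. Under constraints, that step is available only if the current point puts enough weight on the last response received. Nothing in the algorithm prescribes this weight. The new observation is that exact minimization builds it up and maintains it.

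Section 4 shows that acceleration can be lost if either the third vertex or the exchange between the two sides is given up. Section 5 treats simultaneous searches over arbitrarily enlarged polytopes, where the worst case is slower by exactly a logarithmic factor. Section 6 goes beyond quadratic Lagrangians.

All searches are assumed exact, as in [1]. Our estimates count searches, and thereby products with the coupling matrix. They do not count the objective evaluations made inside a search.

## 2. THE FULLY QUADRATIC PROBLEMS IN SYMMETRIC FORM

Let $U\subset\mathbb R^n$ and $V\subset\mathbb R^m$ be nonempty closed convex sets. They are polyhedral in [1], but this will not be needed. For symmetric positive definite matrices $P$ and $Q$, let

$$L(u,v)=p\cdot u+\tfrac12u\cdot Pu+q\cdot v-\tfrac12v\cdot Qv-v\cdot Ru .$$

The primal problem is to minimize $f(u)=\max_{v\in V}L(u,v)$ over $U$. The dual problem is to maximize $g(v)=\min_{u\in U}L(u,v)$ over $V$. The max and min are attained at unique points $F(u)$ and $G(v)$, the *best responses*. Put

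$$\gamma=\|Q^{-1/2}RP^{-1/2}\|,\qquad \kappa=1+\gamma^2 .$$

This $\gamma$ is the constant $\gamma_{PQR}$ of [1]. Our methods are invariant under invertible linear changes of $u$ and of $v$, so in analyzing them *we take $P$ and $Q$ to be identity matrices*. The euclidean norm is written $|\cdot|$.

One notation will serve for both sides. For $u\in U$ and $v\in V$ set

$$B(u,v)=L(u,v),\qquad \varphi(u)=f(u),\qquad Tu=F(u),\qquad Ku=Ru,$$

$$B(v,u)=-L(u,v),\qquad \varphi(v)=-g(v),\qquad Tv=G(v),\qquad Kv=-R^Tv.$$

For $x$ and $y$ on opposite sides we then have $B(x,y)=-B(y,x)$ and $x\cdot Ky=-y\cdot Kx$. The gradient of $B$ in its first argument is $\nabla_1B(x,y)=x+Ky$ plus a constant vector. Each side minimizes $\varphi(x)=B(x,Tx)$, and the duality gap is $\varphi(x)+\varphi(y)$. Strong concavity gives

$$B(x,y)\le\varphi(x)-\tfrac12|y-Tx|^2\quad\text{for all feasible }y. \tag{2.1}$$

The following facts are standard in substance.

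**Proposition 2.1.** *One has $\nabla\varphi(x)=\nabla_1B(x,Tx)$. For $x,x'$ on the same side,*

$$\tfrac12|x'-x|^2+\tfrac12|Tx'-Tx|^2\le\varphi(x')-\varphi(x)-\nabla\varphi(x)\cdot(x'-x)\le\tfrac\kappa2|x'-x|^2, \tag{2.2}$$

$$|\nabla\varphi(x')-\nabla\varphi(x)|^2\le\kappa\big(|x'-x|^2+|Tx'-Tx|^2\big). \tag{2.3}$$

*For feasible $x,x'$ on opposite sides, let $\varepsilon=\varphi(x)+\varphi(x')$ and $\rho=\frac12|Tx'-x|^2+\frac12|Tx-x'|^2$. Then*

$$\rho\le\varepsilon,\qquad \nabla\varphi(x)\cdot(Tx'-x)+\nabla\varphi(x')\cdot(Tx-x')=-\varepsilon-\rho. \tag{2.4}$$

**Proof.** For $x,x'$ on the same side, expansion of the quadratic gives

$$B(x',Tx)=\varphi(x)+\nabla_1B(x,Tx)\cdot(x'-x)+\tfrac12|x'-x|^2. \tag{2.5}$$

By (2.1) at $x'$, the difference $\varphi(x')-B(x',Tx)$ is at least $\frac12|Tx'-Tx|^2$. It is at most $\frac12\gamma^2|x'-x|^2$, because for every feasible $y$,

$$\begin{aligned}B(x',y)-B(x',Tx)&=B(x,y)-B(x,Tx)+(x'-x)\cdot K(y-Tx)\\&\le-\tfrac12|y-Tx|^2+\gamma|x'-x|\,|y-Tx|.\end{aligned}$$

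This proves the gradient formula and (2.2). The gradient difference is $(x'-x)+K(Tx'-Tx)$, so (2.3) follows from the Cauchy–Schwarz inequality.

For points on opposite sides, adding (2.1) for $B(x,x')$ and $B(x',x)$ yields $\rho\le\varepsilon$. Adding the expansions (2.5) of $B(Tx',Tx)$ and $B(Tx,Tx')$ yields the equation in (2.4). □

## 3. TRIANGLE SEARCH METHODS

Points $x_t$ with even index will be primal, and those with odd index dual. Two consecutive values of $t$ make a *round*, which corresponds to one iteration in [1]. Each side remembers a polytope $S_t$ containing its current point.

**Basic Search Algorithm.** *Choose $x_{-1}\in V$ and $x_0\in U$. Set $S_{-1}=\{x_{-1}\}$ and $S_0=\{x_0\}$. For $t=0,1,2,\dots$ proceed as follows.*

Step 1 (Response). *Calculate $y_t=Tx_t$ and the gap $\varepsilon_t=\varphi(x_{t-1})+\varphi(x_t)$. Stop if $\varepsilon_t=0$.*

Step 2 (Search). *Minimize $\varphi$ over $X_{t+1}=\operatorname{co}(S_{t-1}\cup\{y_t\})$. Write the minimizer as*

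$$x_{t+1}=(1-\alpha_{t+1})c_{t+1}+\alpha_{t+1}y_t,\qquad c_{t+1}\in S_{t-1},\quad 0\le\alpha_{t+1}\le1 .$$

Step 3 (Memory). *Select any polytope $S_{t+1}$ such that $[c_{t+1},y_t]\subset S_{t+1}\subset X_{t+1}$.*

The smallest choice in Step 3 gives the *triangle method*. Every search set is then a triangle, possibly degenerate. What is remembered is the segment that runs from the newest vertex through the minimizer to the opposite side. The largest choice gives the *full memory method*. Intermediate choices include discarding vertices of weight zero, as in simplicial decomposition [17].

We call the start *matched* if $x_{-1}=F(x_0)$. Then $X_1=\{y_0\}$, and we take $\alpha_1=1$. If the algorithm stops, all later gaps are understood to be 0.

Each search amounts to a saddle point problem for $L$ with one side restricted and the other left whole. It involves $R$ only through the images under $K$ of the vertices. If these are stored, a round requires one product with $R$ and one with $R^T$.

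For the analysis, define

$$s_t(x)=\nabla\varphi(x_t)\cdot(x-x_t),\qquad h_t=-s_{t-1}(y_t),$$

$$\delta_t=\varepsilon_{t-1}-\varepsilon_t=\varphi(x_{t-2})-\varphi(x_t),\qquad \sigma_t=\tfrac12|x_t-x_{t-2}|^2+\tfrac12|y_t-y_{t-2}|^2 .$$

Thus $h_t$ is the rate of descent toward the new vertex, and $\delta_{t+1}$ is the progress made by the ensuing search. By optimality, the affine function $s_t$ is nonnegative on $X_t$ and hence on $S_t$. (Take $X_0=S_0$.)

**Proposition 3.1.** *Let $t\ge1$ and $\varepsilon_t>0$. Then*

$$h_t\ge\varepsilon_t,\qquad \delta_{t+1}\ge\varepsilon_t/\kappa, \tag{3.1}$$

$$\sigma_{t+1}\le\delta_{t+1},\qquad \alpha_{t+1}h_t\ge\delta_{t+1}+\sigma_{t+1}, \tag{3.2}$$

$$2\kappa\,\sigma_{t+1}h_t\ge(h_t-\delta_{t+1})^2. \tag{3.3}$$

*If $t\ge2$, or if the start is matched, then*

$$s_t(y_{t-1})=0,\qquad h_t\le2\varepsilon_t. \tag{3.4}$$

*If $t\ge2$, then also*

$$\delta_{t+1}\ge\alpha h_t-\alpha^2\kappa\,\sigma_t\quad\text{for all }\alpha\in[0,\alpha_{t-1}]. \tag{3.5}$$

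**Proof.** Let $\rho_t$ be the quantity $\rho$ of Proposition 2.1 for the pair $x_{t-1},x_t$. From (2.4),

$$h_t=\varepsilon_t+\rho_t+s_t(y_{t-1}),\qquad \tfrac12|y_t-x_{t-1}|^2\le\rho_t\le\varepsilon_t. \tag{3.6}$$

Here $s_t(y_{t-1})\ge0$, since $y_{t-1}\in X_t$. The point $x_{t-1}+\kappa^{-1}(y_t-x_{t-1})$ lies in $X_{t+1}$, so the upper estimate in (2.2) gives $\delta_{t+1}\ge(h_t-\rho_t)/\kappa$. This proves (3.1).

The lower estimate in (2.2), applied in both directions between $x_{t-1}$ and $x_{t+1}$, gives

$$\sigma_{t+1}\le\delta_{t+1}-s_{t+1}(x_{t-1}),\qquad \sigma_{t+1}\le-\delta_{t+1}-s_{t-1}(x_{t+1}).$$

We have $s_{t+1}(x_{t-1})\ge0$, and

$$s_{t-1}(x_{t+1})=(1-\alpha_{t+1})s_{t-1}(c_{t+1})-\alpha_{t+1}h_t\ge-\alpha_{t+1}h_t .$$

This proves (3.2).

By convexity, $s_{t+1}(x_{t-1})\le\delta_{t+1}$. Therefore

$$[\nabla\varphi(x_{t+1})-\nabla\varphi(x_{t-1})]\cdot(y_t-x_{t-1})=s_{t+1}(y_t)-s_{t+1}(x_{t-1})+h_t\ge h_t-\delta_{t+1}\ge0 .$$

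The first vector on the left has squared norm at most $2\kappa\sigma_{t+1}$, by (2.3). The second has squared norm at most $2\rho_t\le h_t$, by (3.6). This proves (3.3).

For $t\ge2$, the estimates (3.1) and (3.2) at index $t-1$ show that $\alpha_t>0$. The same is true for $t=1$ with a matched start. In the equation

$$0=s_t(x_t)=(1-\alpha_t)s_t(c_t)+\alpha_ts_t(y_{t-1})$$

both terms on the right are nonnegative, so $s_t(y_{t-1})=0$. Now (3.4) follows from (3.6).

Finally, for $0\le\alpha\le\alpha_{t-1}$ the point

$$x_{t-1}+\alpha(y_t-y_{t-2})=(1-\alpha_{t-1})c_{t-1}+(\alpha_{t-1}-\alpha)y_{t-2}+\alpha y_t \tag{3.7}$$

lies in $X_{t+1}$, by Step 3. We have $\nabla\varphi(x_{t-1})\cdot(y_t-y_{t-2})=-h_t-s_{t-1}(y_{t-2})\le-h_t$ and $\frac12|y_t-y_{t-2}|^2\le\sigma_t$. The upper estimate in (2.2) gives (3.5). □

Inequality (3.5) converts weight into progress, with a loss proportional to the other side's movement $\sigma_t$. Inequality (3.2) converts progress back into weight, with a gain proportional to one's own movement. When the two sides are taken together, the gains outweigh the losses.

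**Theorem 3.2.** *In the fully quadratic case, every realization of the basic search algorithm satisfies*

$$\varepsilon_{t+2}\le\Big(1-\frac1{3\sqrt\kappa}\Big)\varepsilon_t \tag{3.8}$$

*for all $t\ge1$ if the start is matched, and for all $t\ge2+6\sqrt\kappa$ in general. With a matched start, moreover, $\varepsilon_1\le\kappa\,[f(x_0)-\min_Uf]$.*

**Proof.** We may suppose that the algorithm has not stopped by index $t+1$. If $\kappa\le9$, then (3.8) follows from (3.1). Assume that $\kappa>9$, and put

$$a=\frac1{2\sqrt\kappa}<\frac16,\qquad \beta_t=\min\{a,\alpha_t\},\qquad M_t=\beta_t+\frac{\delta_{t+1}}{h_t}.$$

Let $t_0=1$ for a matched start and $t_0=2$ otherwise. We claim that

$$M_t\ge\min\Big\{a,\;M_{t-1}+\frac1{12\kappa}\Big\}\quad\text{for }t>t_0. \tag{3.9}$$

This is clear if $\alpha_t\ge a$, so suppose that $\alpha_t<a$. Then $\delta_t\le h_{t-1}/6$ by (3.2). From (3.1), (3.4) and (3.3) we obtain

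$$h_t\ge\varepsilon_{t-1}-\delta_t\ge\tfrac13h_{t-1},\qquad \frac{\sigma_t}{h_{t-1}}\ge\frac{(5/6)^2}{2\kappa}\ge\frac1{3\kappa}.$$

Estimate $\beta_t=\alpha_t$ by (3.2), and $\delta_{t+1}$ by (3.5) with $\alpha=\beta_{t-1}$. Since $a^2\kappa=\frac14$,

$$M_t\ge\frac{\delta_t+\sigma_t}{h_{t-1}}+\beta_{t-1}-\frac{\sigma_t}{4h_t}=M_{t-1}+\sigma_t\Big(\frac1{h_{t-1}}-\frac1{4h_t}\Big). \tag{3.10}$$

The last term is at least $\sigma_t/(4h_{t-1})\ge1/(12\kappa)$, which proves (3.9).

We have $M_{t_0}\ge0$ always, and $M_1\ge a$ for a matched start. Hence $M_t\ge a$ for all the indices named in the theorem. For such an index,

$$\delta_{t+1}\ge(a-\beta_t)h_t\ge(a-\beta_t)\varepsilon_t .$$

Apply (3.5) at index $t+1$ with $\alpha=\beta_t$, and use $\sigma_{t+1}\le\delta_{t+1}$, to get

$$\delta_{t+2}\ge\beta_t\varepsilon_{t+1}-\tfrac14\delta_{t+1}\ge\beta_t\varepsilon_t-(a+\tfrac14)\delta_{t+1}.$$

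The last two inequalities add up to give

$$(1+a+\tfrac14)(\varepsilon_t-\varepsilon_{t+2})\ge a\,\varepsilon_t. \tag{3.11}$$

Since $1+a+\frac14<\frac32$, this implies (3.8). The final assertion follows from $\varepsilon_1\le\kappa\delta_2$ in (3.1). □

**Remark.** The estimate applies to each round separately, and it concerns a gap that the algorithm computes. No assumption is made about strict complementarity or the identification of active constraints. The constant 3 has not been optimized.

## 4. CONJUGATE GRADIENTS AND LIMITS ON THE RATE

We first identify the algorithm in the absence of constraints.

**Proposition 4.1.** *Suppose that $U=\mathbb R^n$, $V=\mathbb R^m$, and the start is matched. Then, until termination, $x_{2k}$ is the $k$th conjugate gradient iterate for $f$ from $x_0$ (preconditioned by $P$ in the original variables).*

**Proof.** Here $T$ is affine with linear part $-K$, and $\nabla\varphi(x)=x-T^2x$. Let $A_0=\{x_0\}$, $A_1=\{y_0\}$ and $A_{t+1}=\operatorname{aff}(A_{t-1}\cup\{y_t\})$, so that $X_t\subset A_t$. The weights $\alpha_t$ being positive, $A_t$ is also the affine hull of $x_t,x_{t-2},\dots$. Consequently

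$$A_{2k+1}=TA_{2k},\qquad A_{2k+2}=\operatorname{aff}(\{x_0\}\cup TA_{2k+1}).$$

Thus $A_{2k}=\operatorname{aff}\{x_0,T^2x_0,\dots,T^{2k}x_0\}$, which is the $k$th affine Krylov space for $f$. It suffices to show that $x_t$ minimizes $\varphi$ on $A_t$. This is trivial for $t=0,1$. Assume it for $t-1$ and $t$.

The map $K$ sends directions of $A_{t-1}$ to directions of $A_t$. By skew symmetry, $\nabla\varphi(y_t)=-K\nabla\varphi(x_t)$ is therefore orthogonal to the directions of $A_{t-1}$. So is $\nabla\varphi(x_{t-1})$, and hence so is the gradient at every point of the line through $x_{t-1}$ and $y_t$. The minimizer on this line is then the minimizer on $A_{t+1}$.

It remains to see that this point lies in $X_{t+1}$. With $d=y_t-x_{t-1}$ and $d'=y_{t-1}-x_t$ we have

$$\nabla\varphi(x_t)=Kd-d',\qquad \nabla\varphi(x_{t-1})=Kd'-d .$$

The equation in (3.4) says that $|d'|^2=d'\cdot Kd$, whence $|d'|\le|Kd|$. Therefore

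$$0<h_t=|d|^2+|d'|^2\le|d|^2+|Kd|^2 .$$

The last expression is the second derivative of $\varphi$ along $d$. The minimizing step thus belongs to $(0,1]$. □

The Chebyshev bound for conjugate gradients is attained for each $k$ [18]. Every symmetric matrix with spectrum in $[1,\kappa]$ has the form $I+R^TR$. Hence for each $k$ there is a problem on which

$$\varepsilon_{2k+1}\ge f(x_{2k})-\min f\ge\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2k}\frac{\varepsilon_1}{\kappa}.$$

The factor in (3.8) can therefore never be lowered below $1-4/\sqrt\kappa$.

Three neighboring methods fail to accelerate.

**Proposition 4.2.** *Each of the following occurs on fully quadratic problems with arbitrarily large $\kappa$.*

(a) *The finite-envelope algorithm of [1], with depth $l=2$ and the smallest polytopes it allows, multiplies the gap by exactly $\big(\frac{\kappa-1}{\kappa+1}\big)^2$ in every iteration.*

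(b) *The basic search algorithm, altered to $S_t=\{x_t\}$ and run from a suitable unmatched start, multiplies the gap by this same factor in every round.*

(c) *Consider the one-sided full memory method, in which $u_{k+1}$ minimizes $f$ over $\operatorname{co}\{u_0,G(F(u_0)),\dots,G(F(u_k))\}$. It multiplies $f-\min_U f$ by at least $1-10/\kappa$ in each of any prescribed number $N$ of iterations.*

**Proof.** In all three examples $p=q=0$.

(a) Take $U=V=\mathbb R^3$ and $R$ skew symmetric of norm $\gamma$. Then $F=G=-R$ and $f(z)=-g(z)=\frac12z\cdot Hz$, where $H=I-R^2$ has eigenvalues $1,\kappa,\kappa$. At a pair $(z,z)$, both polytopes in [1] equal $\operatorname{co}\{z,-Rz,R^2z\}$. They contain

$$\hat z=z-\tau Hz,\qquad \tau=z\cdot Hz/|Hz|^2\in(0,1].$$

The vector $\nabla_uL(\hat z,\hat z)=-\nabla_vL(\hat z,\hat z)=(I+R)\hat z$ is orthogonal to the edge directions $(I+R)z$ and $Hz$. Indeed, $\hat z\cdot Hz=0$, and $R$ times any polynomial in $H$ is skew symmetric. So $(\hat z,\hat z)$ solves the envelope subproblem, and both line searches are over $[z,\hat z]$.

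The exact steepest descent step $|Hz|^2/(Hz\cdot H^2z)$ is at most $\tau$, by Cauchy–Schwarz. The algorithm is therefore steepest descent for $f$. It has the stated factor when $Hz$ has components of equal length in the two eigenspaces.

(b) Take $U=V=\mathbb C$, and let $R$ be multiplication by $i\gamma$. Then $\varphi(x)=\frac\kappa2|x|^2$ and $Tx=-i\gamma x$. Put $\alpha=2/(\kappa+1)$, and let $\lambda$ solve $\lambda^2=1-\alpha-i\alpha\gamma\lambda$. One finds

$$\operatorname{Im}\lambda=-\alpha\gamma/2,\qquad |\lambda|^2=1-\alpha=\alpha\gamma^2/2 .$$

The points $x_t=\lambda^t$ thus satisfy $x_{t+1}=(1-\alpha)x_{t-1}+\alpha y_t$ and $x_{t+1}\cdot(y_t-x_{t+1})=0$. They are the line search iterates, and $\varepsilon_{t+2}=|\lambda|^4\varepsilon_t$.

(c) Let $0<\eta\le\frac12$ and $r=(1+\eta^2)^{1/2}$. Using indices $0,\dots,N$, let $C$ be lower bidiagonal with

$$C_{00}=2,\qquad C_{10}=-1,\qquad C_{jj}=2/\eta,\quad C_{j+1,j}=-r/\eta\quad(j\ge1).$$

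Put $H=CC^T$, $\xi=(2,1,r,r^2,\dots)$ and $\zeta=(1,\eta,\eta r,\eta r^2,\dots)$. Direct calculation gives

$$C\zeta=\xi,\qquad \sum_{j\le k}\zeta_j^2=r^{2k},\qquad H\xi\ge\xi .$$

The off-diagonal entries of $H$ are nonpositive, so the last inequality makes $H-I$ positive semidefinite. Take $R=(H-I)^{1/2}$, $U=\mathbb R_+^{N+1}$ and $V=\mathbb R^{N+1}$. Then $f(u)=\frac12u\cdot Hu$ and $G(F(u))=(u-Hu)_+$.

Start from $u_0=e_0/\xi_0$, where the $e_j$ are the coordinate vectors. Suppose that the vertices so far are $e_j/\xi_j$ for $j\le k$. Let $H_k$ and $\xi^{(k)}$ be the corresponding leading parts of $H$ and $\xi$. The matrix $H_k$ is positive definite with nonpositive off-diagonal entries, so its inverse has nonnegative entries. Hence

$$u_k=r^{-2k}H_k^{-1}\xi^{(k)}\ \text{(padded with zeros)},\qquad f(u_k)=\tfrac12r^{-2k}.$$

From $H_k\xi^{(k)}\ge\xi^{(k)}$ we get $H_k^{-1}\xi^{(k)}\le\xi^{(k)}$. The coordinates of $u_k-Hu_k$ up to $k$ are therefore nonpositive. Coordinate $k+1$ equals $-C_{k+1,k}\zeta_kr^{-2k}=1/\xi_{k+1}$, and the later ones vanish. So the next vertex is $e_{k+1}/\xi_{k+1}$, and the pattern continues.

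The factor per iteration is $1/(1+\eta^2)$, while $4/\eta^2\le\kappa=\|C\|^2\le10/\eta^2$. □

## 5. SEARCHES OVER LARGER POLYTOPES

The framework of [1] updates both sides simultaneously. It also admits iterated responses, and any other feasible points, into the polytopes. Progress may then be due to points other than the newest response, and the weight estimate in (3.2) is lost. A different argument shows that most of the acceleration survives.

**Theorem 5.1.** *In the fully quadratic case, let $(u^0,v^0)\in U\times V$. Suppose for each $\nu\ge1$ that $u^\nu$ minimizes $f$ over a convex subset of $U$ containing $G(v^{\nu-1})$ and $u^0,\dots,u^{\nu-1}$. Suppose likewise that $v^\nu$ maximizes $g$ over a convex subset of $V$ containing $F(u^{\nu-1})$ and $v^0,\dots,v^{\nu-1}$. Then the gaps $\varepsilon^\nu=f(u^\nu)-g(v^\nu)$ satisfy*

$$\varepsilon^{\nu+N}\le\frac{\gamma\,(2+\lceil\log_2N\rceil)}{N}\,\varepsilon^\nu\quad\text{for all }\nu\ge0,\ N\ge1. \tag{5.1}$$

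*In particular, for $\gamma\ge2$ the gap is halved in every $O(\gamma\log\gamma)$ iterations.*

**Proof.** For $z=(u,v)$ and $z'=(u',v')$ put $D(z,z')=L(u,v')-L(u',v)$. The bilinear part of $D$ is a skew form $\omega$ of norm $\gamma$. The other terms cancel in the identity

$$D(a,b)+D(b,c)-D(a,c)=\omega(a-b,b-c)\le\gamma|a-b|\,|b-c|. \tag{5.2}$$

Let $z^k=(u^k,v^k)$ and $w^k=(G(v^k),F(u^k))$. By (2.1),

$$D(z^j,w)\le\varepsilon^j-\tfrac12|w-w^j|^2\quad\text{for all }w\in U\times V. \tag{5.3}$$

By (2.5) and optimality, $D(z,w^k)\ge\varepsilon^k$ for every $z$ in the product of the $k$th search sets. Apply this to $z=w^{k-1}$ and to $z=z^j$ with $j<k$. Together with (5.3) and $D(z^j,z^j)=0$, it gives

$$D(w^{k-1},w^k)\ge\varepsilon^k,\qquad \tfrac12|w^k-w^j|^2\le\varepsilon^j-\varepsilon^k,\qquad \tfrac12|z^j-w^j|^2\le\varepsilon^j. \tag{5.4}$$

For $i<j<k$, it follows from (5.2) and (5.4) that

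$$D(w^i,w^k)\ge D(w^i,w^j)+D(w^j,w^k)-\gamma(\varepsilon^i-\varepsilon^k).$$

Bisecting the index interval, we obtain by induction on $r$ that

$$D(w^i,w^k)\ge(k-i)\varepsilon^k-r\gamma(\varepsilon^i-\varepsilon^k)\quad\text{when }1\le k-i\le2^r .$$

On the other hand, $D(z^i,w^k)\le D(z^i,w^i)$. Applying (5.2) to $z^i,w^i,w^k$ therefore gives

$$D(w^i,w^k)\le\gamma|z^i-w^i|\,|w^i-w^k|\le2\gamma\varepsilon^i .$$

Comparison of the two estimates yields (5.1). □

The proof bounds the signed area swept out by a path of Hölder exponent $\frac12$. This is the borderline exponent in Young's theory [19], where lacunary series supply the classical counterexamples. The same device shows that the logarithm is needed here.

**Theorem 5.2.** *There is a constant $c>0$ with the following property. For arbitrarily large $\gamma$, some fully quadratic problem on polytopes admits iterates satisfying the hypotheses of Theorem 5.1 with $\varepsilon^N>\frac12\varepsilon^0$ for an $N\ge c\,\gamma\log\gamma$. Each search set is generated by its predecessor, the new response, and one additional point.*

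**Proof.** Let $N=2^r$. For $k=0,\dots,N$ define $\xi_k\in\mathbb C^{r+2}$ by

$$(\xi_k)_l=2^{-l/2}\exp(i\,2^lk/N),\qquad l=0,\dots,r+1 .$$

These vectors have a common squared norm $\mu\in[1,2]$. For $j<k$ put $x=(k-j)/N$, and choose $d\in\{0,\dots,r\}$ with $2^{-d-1}<x\le2^{-d}$. Then

$$|\xi_k-\xi_j|^2\le\sum_{l\le d}2^lx^2+\sum_{l>d}4\cdot2^{-l}\le10x. \tag{5.5}$$

With the Hermitian product conjugate-linear in its first argument, $\operatorname{Im}\langle\xi_j,\xi_k\rangle=\sum_l2^{-l}\sin(2^lx)$. Each term with $l\le d$ is at least $0.84x$. The term with $l=d+1$ is at least $0.45x$, and the remaining terms total at least $-x$. Thus

$$\operatorname{Im}\langle\xi_j,\xi_k\rangle\ge\frac{(d+1)x}4\ge\frac{(d+1)2^{-d}}8\ge\frac{r+1}{8N}. \tag{5.6}$$

Put $\Gamma=400N/(r+1)$. On the real space $\mathbb C^{r+2}\times\mathbb C^{r+2}\times\mathbb R\times\mathbb R$ define

$$L(a,b)=\tfrac12|a|^2-\tfrac12|b|^2+\Gamma\operatorname{Im}\langle a_1,b_1\rangle+(a_2\cdot b_1-a_1\cdot b_2)+44(a_4b_3-a_3b_4).$$

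Its coupling constant satisfies $\Gamma\le\gamma\le\Gamma+44$. Hence $N\ge c\,\gamma\log\gamma$ for a fixed $c>0$ and all large $r$. Let $U=V$ be the convex hull of the points

$$w_k=(\xi_k,0,1,0),\qquad z_k=(0,\xi_k,0,\tau_k),\qquad \tau_k=1-\frac k{4N},\qquad 0\le k\le N .$$

Since $L(a,b)=-L(b,a)$, we have $g=-f$ and $G=F$. Set

$$E_k=\tfrac12(\tau_k^2-1)+\mu+44\tau_k\in[33,46],$$

and note that $\frac12|z_j-w_k|^2\le3$ for all $j,k$.

For all $j,k$ we have $L(z_k,w_j)=E_k-\frac12|w_j-w_k|^2$ and $L(z_k,z_j)\le\frac12$. The affine function $b\mapsto L(z_k,b)+\frac12|b-w_k|^2$ is therefore at most $E_k$ on $V$, with equality at $w_k$. It follows that $F(z_k)=w_k$ and $f(z_k)=E_k$.

For $j<k$, the estimates (5.6) and (5.5) give

$$L(w_j,w_k)\ge50\ge E_k+\tfrac12|w_j-z_k|^2,$$

$$L(z_j,w_k)\ge E_k+11x-5x\ge E_k+\tfrac12|z_j-z_k|^2 .$$

The affine function $a\mapsto L(a,w_k)-\frac12|a-z_k|^2$ is thus at least $E_k$ on

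$$Z_k=\operatorname{co}\{z_0,\dots,z_k,w_0,\dots,w_{k-1}\}.$$

So $z_k$ minimizes $f$, and maximizes $g$, over $Z_k$. The iterates $u^k=v^k=z_k$ meet the hypotheses, and $\varepsilon^N/\varepsilon^0\ge33/46$. □

**Remark.** Taking $x_t=z_{t+1}$ in this example shows that the alternating algorithm can be slowed in the same way if one arbitrary point is added to each $X_t$. Theorem 3.2 therefore does not extend to arbitrarily enlarged search sets. We do not know whether the logarithm is needed for simultaneous full memory searches with no additional points.

## 6. VARIANTS AND EXTENSIONS

The quadratic form of $L$ and the euclidean norm can both be dispensed with if convex combinations are read as mixed strategies. Let $U$ and $V$ be nonempty compact convex sets in normed spaces, and let $L$ be continuous on $U\times V$. Assume that $L(\cdot,v)$ and $-L(u,\cdot)$ are strongly convex with modulus 1, and that

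$$|L(u,v)-L(u',v)-L(u,v')+L(u',v')|\le\gamma\|u-u'\|\,\|v-v'\|. \tag{6.1}$$

No differentiability is assumed.

Extend $L$ bilinearly to finitely supported probability measures, and run the basic search algorithm on these measures, taking any minimizer in Step 2. Each response $Tx$ is a unique point. With full memory this is an alternating form of the anytime double oracle algorithm [7]. By Jensen's inequality, the barycenters of $x_{t-1}$ and $x_t$ have duality gap at most $\varepsilon_t$.

**Theorem 6.1.** *Under these assumptions and with a matched start,*

$$\varepsilon_{t+2}\le\Big(1-\frac1{2(1+\gamma)}\Big)\varepsilon_t\quad\text{for all }t\ge1 .$$

**Proof.** Redefine $s_t(x)=B(x,y_t)-\varphi(x_t)$ and $\sigma_t=\frac12\|y_t-y_{t-2}\|^2$, keeping $h_t=-s_{t-1}(y_t)$. The function $s_t$ is affine. By Danskin's theorem, $s_t(x)$ is the derivative of $\varphi$ at $x_t$ in the direction $x-x_t$, so it is nonnegative on $X_t$.

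Inequality (2.1) still holds for points $y$. It gives

$$\varphi(x')-\varphi(x_t)-s_t(x')\ge\tfrac12\|Tx'-y_t\|^2,$$

from which (3.2) follows as before. Skew symmetry of $B$ gives $h_t=\varepsilon_t+s_t(y_{t-1})>0$. Hence $\delta_{t+1}>0$, so $\alpha_{t+1}>0$ and $s_{t+1}(y_t)=0$. The start being matched, we conclude that $h_t=\varepsilon_t$ for all $t\ge1$.

Let $x'$ be the measure (3.7). By (2.1) and (6.1), every point $y$ satisfies

$$B(x',y)\le\varphi(x_{t-1})-\alpha h_t-\tfrac12\|y-y_{t-1}\|^2+\alpha\gamma\|y_t-y_{t-2}\|\,\|y-y_{t-1}\| .$$

Maximizing in $y$ proves (3.5) with $\gamma^2$ in place of $\kappa$.

Now follow the proof of Theorem 3.2 with $a=1/(1+\gamma)$. The constant $\frac14$ in (3.10) and (3.11) becomes $\theta=a^2\gamma^2\le1-a$. If $\alpha_t<a$, then (3.2) gives $h_t\ge(1-a)h_{t-1}\ge\theta h_{t-1}$, and (3.10) yields $M_t\ge M_{t-1}$. Since $M_1\ge a$, we have $M_t\ge a$ for all $t\ge1$. The result follows from (3.11), because $1+a+\theta\le2$. □

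**Concluding remark.** The algorithm never refers to a norm. It therefore satisfies Theorem 6.1 simultaneously for every pair of norms in which the assumptions hold, and the most favorable pair need not be known.
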